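# A short proof of the Balas–Margot theorem on generalized intersection cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a polyhedron with a vertex $v$ in the interior of a convex set $S$. Balas and Margot showed that an inequality which cuts off $v$, and is satisfied wherever an edge of $C$ leaves the interior of $S$ (possibly at infinity), removes from $C$ only interior points of $S$. We prove this by maximizing one ratio over the vertices of $C$ inside $S$ and applying the optimality test of the simplex method at the maximizer. The argument follows no path of edges and does not examine the structure of $C\cap\operatorname{bd}S$. It does not require $S$ to be bounded or polyhedral. We also prove the remaining assertions of their theorem. When $C$ lies in a simplicial cone with apex $v$, a comparison of coefficients gives their sufficient condition for dominating the standard intersection cut, and, for basic solutions, their condition for strict domination.

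## 1 Introduction

Let $P:=\{x\in\mathbb R^n: Ax\ge b,\ x\ge 0\}$ be the linear relaxation of a mixed integer program, and let $P_I$ be the set of points of $P$ that meet the integrality requirements. A convex set $S$ is *proper* if $P_I\cap\operatorname{int}S=\emptyset$.

The standard intersection cut of Balas [2] comes from a simplicial cone that contains $P$ and has its apex $v$ in $\operatorname{int}S$. Its hyperplane passes through the points where the extreme rays of the cone meet $\operatorname{bd}S$. Balas and Margot [5] replaced the cone by a tighter relaxation $C$, and those points by the points where the edges of $C$ leave $\operatorname{int}S$. Their main result, Theorem 4 of [5], makes three assertions. A basic inequality that is satisfied by these points and violated by $v$ is valid for $P_I$. Under an additional system of inequalities, it dominates the standard cut on $C$. If one of the additional inequalities is strict, so is the domination.

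The difficulty lies in the first assertion, because the hypothesis concerns only edges and the conclusion concerns all of $C\setminus\operatorname{int}S$. We know of two earlier proofs. The proof in [5] rests on the statement that if the inequality cuts off a point of $C\cap\operatorname{bd}S$, then it cuts off an intersection point. No argument is given for this step, and section 4 shows that it fails unless the position of $v$ is used. Kazachkov, Nadarajah, Balas and Margot [8, Lemma 4] state the result in the sharper form proved below. They assert that the vertices of the closure of the violating part of $C$, intersected with $\operatorname{bd}S$, are intersection points. They then follow a simplex path to deal with an unbounded auxiliary program. The assertion about vertices is not derived there. The cuts are studied further in [3, 4], which this comparison does not cover.

One can try to supply the missing step in two stages. The first reduces $C\setminus\operatorname{int}S$ to the edges and recession directions of $C$, as in Averkov [1, Lemma 2.2]. The second joins the violating vertices to $v$ by paths of violating edges, in the manner of Balinski [6]. Unbounded edges then need separate attention.

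Our proof replaces all of this by a test at a single vertex, in which an unbounded edge takes one line. Its ingredients are classical. Separating a given point from $\operatorname{int}S$ is also the first step in [1], and the simplex method is brought to this problem in [8]. Passing from a ratio $g/h$ to a difference $g-th$ is the usual device of fractional programming [7]. What we add is the choice of the vertex to be tested.

Section 2 proves validity. Section 3 proves domination and strict domination (the latter is stated but not argued in [5]) and assembles the theorem. Section 4 discusses the hypotheses and two by-products of the proof.

## 2 Validity of cuts from a general polyhedron

Let $S\subseteq\mathbb R^n$ be convex, and let $C$ be a polyhedron with a vertex $v\in\operatorname{int}S$. Denote by $V$ the finite set of vertices of $C$ that lie in $\operatorname{int}S$. An edge of $C$ leaving a vertex of $V$ either stays in $\operatorname{int}S$ or meets $\operatorname{bd}S$. It is therefore of one of three kinds:

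1. a segment whose other end is also in $V$;
2. an edge that meets $\operatorname{bd}S$, at an *intersection point*;
3. a halfline contained in $\operatorname{int}S$.

Let $p^j$, $j\in Q$, be the intersection points, and let $d^j$, $j\in R$, be the directions of the halflines of the third kind. The cut generating system of [5] is

$$\alpha p^j\ge\beta,\quad j\in Q,\qquad\qquad \alpha d^j\ge 0,\quad j\in R.\tag{1}$$

The homogeneous inequalities are those prescribed in [5] for intersection points at infinity. They are absent when $S$ is bounded.

We use two textbook facts.

**Separation** [9, §11]. *If $x^*\notin\operatorname{int}S$, there is an affine function $h$ with $h>0$ on $\operatorname{int}S$, $h\ge0$ on $\operatorname{bd}S$, and $h(x^*)\le0$.*

When $S$ is a polyhedron, $h$ is simply the slack of a facet inequality that $x^*$ fails to satisfy strictly.

**Optimality test** [10, Chapter 8]. *If an affine function does not increase along any edge of $C$ leaving a vertex $w$, then $w$ maximizes it over $C$.*

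Indeed, the constraints tight at $w$ define a pointed cone with apex $w$ that contains $C$, and the extreme rays of this cone are the extensions of the edges at $w$. Degenerate vertices are allowed.

**Theorem 1.** *If $(\alpha,\beta)$ satisfies (1) and $\alpha v<\beta$, then $\alpha x\ge\beta$ for all $x\in C\setminus\operatorname{int}S$.*

*Proof.* Fix $x^*\in C\setminus\operatorname{int}S$, take $h$ as in the separation statement, and put $g(x):=\beta-\alpha x$. Let $w\in V$ attain

$$t:=\max_{u\in V}\ \frac{g(u)}{h(u)}.$$

Since $g(v)>0$, we have $t>0$. The affine function $f:=g-th$ satisfies $f(w)=0$ and $f\le0$ on $V$. It does not increase along any edge leaving $w$:

1. If the edge ends in $V$, then $f\le0$ at that end.
2. If the edge contains $p^j$, then $g(p^j)\le0\le h(p^j)$, so $f(p^j)\le0$.
3. If the edge is a halfline in $\operatorname{int}S$, then $g$ does not increase along it, by (1), and $h$ does not decrease, since it stays positive.

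By the optimality test, $f\le0$ on $C$. Hence $\beta-\alpha x^*=g(x^*)\le t\,h(x^*)\le0$. $\square$

Geometrically, the hyperplanes $g-th=0$ form the pencil spanned by the cut and the separating hyperplane. We turn a member of this pencil from the separating hyperplane toward the cut until it first touches $V$. At that moment it supports $C$.

## 3 Domination over the standard intersection cut

Suppose now that, in addition, $C$ is contained in a simplicial cone

$$C_1:=\Big\{v+\sum_{j=1}^n s_jr^j:\ s\ge0\Big\},$$

where $r^1,\dots,r^n$ are linearly independent. Put $\tau_j:=\sup\{\tau: v+\tau r^j\in S\}\in(0,\infty]$, and $q^j:=v+\tau_jr^j$ when $\tau_j$ is finite. In the usual nonbasic coordinates $s$, the standard intersection cut is

$$cs\ge1,\qquad c_j:=1/\tau_j,$$

with $1/\infty=0$. The additional system of [5] is

$$\alpha q^j\le\beta\ \text{ if }\tau_j<\infty,\qquad \alpha r^j\le0\ \text{ if }\tau_j=\infty,\qquad j=1,\dots,n,\tag{2}$$

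where the second inequality is the limiting form of the first.

An inequality *dominates* another on $C$ if every point of $C$ that satisfies the first satisfies the second. The domination is *strict* if some point of $C$ satisfies the second and violates the first.

Call a nonzero solution $(\alpha,\beta)$ of (1) *basic* if the constraints tight at it, read as equations in $(\alpha,\beta)$, determine it up to a scalar factor. This holds whenever $\alpha$ is a basic feasible solution of (1) for a fixed $\beta\neq0$, since $n$ linearly independent constraints are then tight.

**Theorem 2.** *Let $(\alpha,\beta)$ satisfy (1), (2) and $\alpha v<\beta$. Then $\alpha x\ge\beta$ dominates the standard intersection cut on $C$. If $(\alpha,\beta)$ is basic and at least one inequality of (2) is strict, then the domination is strict.*

*Proof.* In the coordinates $s$, the inequality $\alpha x\ge\beta$ reads $as\ge1$, where $a_j:=\alpha r^j/(\beta-\alpha v)$. Condition (2) says that $a\le c$. Since $s\ge0$ on $C$, domination follows.

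Now let $(\alpha,\beta)$ be basic and $a\ne c$. The vectors $p^j-v$, $j\in Q$, and $d^j$, $j\in R$, span $\mathbb R^n$. For if $y$ is orthogonal to all of them, then $(y,yv)$ satisfies every constraint of (1) with equality. Thus $(y,yv)=\mu(\alpha,\beta)$ for some $\mu$, and $\alpha v\ne\beta$ forces $\mu=0$.

One of these vectors therefore has a coordinate vector $z$, in the basis $r^1,\dots,r^n$, with $(c-a)z\ne0$. As $C\subseteq C_1$, we have $z\ge0$, so $cz>az$. If $z$ represents $p^j-v$, then (1) gives $az\ge1$. If it represents the recession direction $d^j$ of $C$, then (1) gives $az\ge0$. In either case the point $s:=z/(cz)$ belongs to $C$: it lies on the segment $[v,p^j]$, or on the halfline from $v$ in direction $d^j$. At this point $as<cs=1$. $\square$

We can now state the theorem of Balas and Margot.

**Corollary 3** ([5, Theorem 4]). *Let $S$ be a proper convex set, let $C_1$ be a simplicial cone with apex $v\in\operatorname{int}S$, and let $C$ be a polyhedron with $v\in C$ and $P\subseteq C\subseteq C_1$. Fix $\beta\in\{1,-1,0\}$, and let $\alpha$ be a basic feasible solution of (1) with $\alpha v<\beta$. Then $\alpha x\ge\beta$ is valid for $P_I$. If $\alpha$ also satisfies (2), this cut dominates the standard intersection cut on $C$, and it does so strictly if at least one inequality of (2) is strict.*

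*Proof.* The point $v$ is a vertex of $C$, and $P_I\subseteq C\setminus\operatorname{int}S$. Theorems 1 and 2 give validity and domination. For $\beta=\pm1$ the pair $(\alpha,\beta)$ is basic, so Theorem 2 gives strictness. For $\beta=0$ the only possible basic feasible solution is $\alpha=0$, which does not cut off $v$. $\square$

The corollary covers every polyhedron obtained from $C_1$ by activating halfspaces of $P$ that contain $v$, whether one or many, and whether or not their hyperplanes pass through $v$.

For $\beta=0$ one may prefer to regard the extreme rays of the pointed cone (1) as its basic solutions. Validity and domination hold for these too, since they hold for all solutions that cut off $v$. Strictness also holds under this reading when $C$ is full-dimensional. To see this, suppose first that $cs>1$ somewhere on $C$. Then $cs>1$ at an interior point of $C$, where all $s_j>0$. Moving that point toward $v$ until $cs=1$ gives a point of $C$ with $as<1$. Otherwise $as\le cs\le1$ throughout $C$, which forces every constraint of (1) to be tight. Since the cone is pointed, these constraints have rank $n$, so $(\alpha,\beta)$ is basic and Theorem 2 applies.

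## 4 The hypotheses and two by-products

Two examples show what the hypotheses are needed for. In both, $v=0$, $C_1=\mathbb R^2_+$ and $S=[-1,1]^2$.

First let $C=C_1$. The intersection points are $(1,0)$ and $(0,1)$, and $-x_1-x_2\ge-1$ is a basic solution of (1). It cuts off the point $(1,1)$ of $C\cap\operatorname{bd}S$ without cutting off any intersection point. So the step from $C\cap\operatorname{bd}S$ to the intersection points, discussed in section 1, depends on the condition $\alpha v<\beta$. In the proof of Theorem 1, this condition is what makes $t$ positive.

Next let $C=C_1\cap\{x:x_1+2x_2\le1\}$. The only intersection point is $(1,0)$. The cut $x_1\ge1$ satisfies (1) and (2), with strict inequality at $q^2=(0,1)$. Yet both it and the standard cut $x_1+x_2\ge1$ reduce $C$ to the single point $(1,0)$. So the word "basic" cannot be dropped from the last assertion of Theorem 2.

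The proof of Theorem 1 also recovers two known facts with no further work. First, $V$ can be replaced by the set of vertices reachable from $v$ along edges of the first kind. The proof needs only that this set contains $v$ and is closed under passing along such edges. Hence only the constraints of (1) that arise at these vertices are required (compare [8, Lemma 9]).

Second, suppose that $S$ is a polyhedron with facet inequalities $h_k(x)\ge0$, and put

$$t_k:=\max_{u\in V}\frac{\beta-\alpha u}{h_k(u)}>0.$$

Under the hypotheses of Theorem 1, its proof shows that $\alpha x+t_kh_k(x)\ge\beta$ is valid for $C$ and tight at a vertex of $V$. This exhibits $\alpha x\ge\beta$ as a disjunctive cut from $\bigvee_k\,(h_k(x)\le0)$, with an explicit multiplier for each term. The relation between generalized intersection cuts and lift-and-project cuts is due to Balas and Kis [4].
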